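# M(s)stab(ℓ) and the Old Relaxations: Lower Bounds on Residual Growth and Delay in IDR Recycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods SRIDR(s) and M(s)stab(ℓ) begin a solve with s vectors from a Sonneveld space of level J, built for an earlier right-hand side. M(s)stab(ℓ) was designed so that the J old relaxations need not be reused. We prove, in exact arithmetic, that they still limit its residuals. Our bounds cover every method that starts from the recycled vectors and the new residual and multiplies only vectors orthogonal to the cut-space.

Suppose the old relaxations have modulus at most η/‖A‖ and the new residual is not orthogonal to the cut-space. Then every projected or stabilized residual after t < J products is at least of order η^{t−J} as η → 0. For projected residuals this exponent is sharp. A second bound covers the later steps, for right-hand sides that are sufficiently independent of the recycled data.

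For all s and ℓ we construct symmetric positive definite examples with tightly clustered spectrum and condition number arbitrarily close to one. For generic data and small tolerances, the residual of M(s)stab(ℓ) first grows by an arbitrarily large factor. With a late fetching point, the method then needs at least 1 + 1/s − o(1) times as many products as IDR(s)stab(ℓ) without recycling.

**AMS subject classifications.** 65F10, 65F50, 30E10.

**Key words.** Krylov subspace recycling, induced dimension reduction, Sonneveld spaces, residual growth, lower bounds.

## 1. Introduction

Let two systems
$$Ax^{(1)}=b^{(1)},\qquad Ax^{(2)}=b^{(2)}$$
with the same regular matrix $A\in\mathbb C^{N\times N}$ be solved in succession. We ask what the second solve can lose when it reuses the auxiliary vectors of an induced dimension reduction (IDR) method from the first.

### 1.1 Recycling of Sonneveld Spaces

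After $J$ cycles, the auxiliary vectors of an IDR method lie in a Sonneveld space $\mathcal G_J$. This space depends on the relaxations $\omega_1,\dots,\omega_J$ that were chosen along the way. Reusing the vectors confines the second solve to a smaller space, so that it terminates earlier.

#### 1.1.1 Literature Review

IDR(s) and IDR(s)stab(ℓ) were introduced in [17] and [16]. Miltenberger [7] proposed to reuse the auxiliary vectors. SRIDR(s) [8] also reuses the relaxations, and its residuals were observed to grow strongly.

Neuenhofen [9] suggests that the fixed relaxations cause this growth. He introduces M(s)stab(ℓ), which has a similar termination property but chooses its relaxations freely. It is presented as free of residual growth during recycling, and a late fetching point is advised. The method was developed further in [10, 11]. Its theory counts dimensions, and we know of no bounds on its residual norms. Lower bounds for single systems, such as [2], do not involve recycled data.

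The closest earlier observation is due to Sleijpen and van der Vorst [15]. Small relaxations make the BiCGStab residual almost orthogonal to the shadow vector, which amplifies rounding errors. The same near-orthogonality drives the first step of the growth proved here, although we have no rounding errors. It is also known that the numbers $1/\omega_k$ are poles of a rational test space [13] and eigenvalues of operators and pencils associated with IDR [1, 6]. Our use of potential theory follows the tradition described in [3].

#### 1.1.2 Outline

With each vector we associate its transfer function to the cut-space. Inside an IDR method, a product with $A$ multiplies this function by $z$. The transfer functions of all recycled vectors contain the old stabilization polynomial as a factor, and no later step removes it. Cauchy's estimate and the maximum principle turn this factor into lower bounds on the residual.

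### 1.2 New Contributions

- **Growth.** Theorem 1 bounds the residuals during the first $J$ products, for every matrix and every choice of new relaxations. It gives exponential growth when the old roots $1/\omega_k$ are suitably separated from the spectrum and the new residual is not nearly orthogonal to the cut-space. Lemma 3 shows that the resulting exponent for small relaxations is attained.
- **Delay.** Theorem 2 covers any number of products. Up to a prefactor and a cap, the residual obeys the lower bound of a polynomial method that must reuse all old relaxations. The prefactor measures, among other things, the independence of the new residual from the recycled data.
- **Examples.** Both effects occur with the usual minimal residual stabilization. Theorem 3 proves growth for real, nearly skew-symmetric matrices and odd $\ell$. Theorem 4 proves growth and delay for clustered positive definite matrices and all $s$ and $\ell$.

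So the termination results of [9] cannot be strengthened to a general guarantee of moderate residuals, or of convergence at least as fast as without recycling.

### 1.3 Structure

Section 2 describes the methods and introduces transfer functions. Sections 3 and 4 prove the bounds on growth and delay. Section 5 contains the examples.

## 2. IDR Methods with Recycled Data

### 2.1 The Class of Methods

Norms are Euclidean. The cut-space is $\mathcal P=\operatorname{range}(P)$, where $P\in\mathbb C^{N\times s}$ has rank $s$. We write $\mathcal K_d(A;Y)=\operatorname{range}[Y,AY,\dots,A^{d-1}Y]$ and
$$\mathcal N_d=\mathcal K_d(A^H;P)^\perp=\{y: P^HA^ky=0\text{ for }0\le k<d\}.$$
The old relaxations $\omega_k\ne0$ define the old stabilization polynomial and the Sonneveld space [5, 14]:
$$\Omega(z)=\prod_{k=1}^J(1-\omega_kz),\qquad \mathcal G_J=\Omega(A)\,\mathcal N_J .$$
The recycled vectors are the columns of $V=[v_1,\dots,v_s]=AU$. They satisfy
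$$v_i=\Omega(A)\hat v_i,\qquad \hat v_i\in\mathcal N_J. \tag{2.1}$$
We call $J$ the *fetching level*. The initial residual of the current system is $r_0$.

**Remark 1 (Discarding Relaxations).** If $\Omega=\Omega_1\Omega_2$ and $\deg\Omega_1=J'$, then $\Omega_2(A)\mathcal N_J\subseteq\mathcal N_{J'}$. Hence (2.1) also holds for any selection of $J'$ of the relaxations.

**Definition 1 (IDR-type Method).** In step $t$, an *IDR-type method* chooses
$$y_t\in\operatorname{span}\{r_0,v_1,\dots,v_s,Ay_1,\dots,Ay_{t-1}\}\cap\mathcal P^\perp$$
and computes $Ay_t$. Its residual after $t$ products may be any element of
$$r_0+\operatorname{span}\{v_1,\dots,v_s,Ay_1,\dots,Ay_t\}.$$

The coefficients are arbitrary and may use complete knowledge of $A$. The condition $y_t\perp\mathcal P$ is the one on which the IDR theorem rests. Miltenberger's method, SRIDR(s) and M(s)stab(ℓ), as described in [9], are all of IDR type. They remain so under residual smoothing.

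### 2.2 Separating the Stabilization

We need Algorithm 1 of [9] in a factored form, of the kind used in [14]. Put $\bar r_0=r_0$, and let $\bar v_{0,1},\dots,\bar v_{0,s}$ be the initial auxiliary vectors. For $j=0,1,\dots$ and $i=1,\dots,s$, define
$$
\begin{aligned}
\bar r_{j+1}&=\bar r_j-[\bar v_{j,1},\dots,\bar v_{j,s}]\,\gamma,\\
\bar v_{j+1,i}&=A\bar r_{j+1}-[A\bar v_{j+1,1},\dots,A\bar v_{j+1,i-1},\bar v_{j,i},\dots,\bar v_{j,s}]\,\beta_i .
\end{aligned}\tag{2.2}
$$
Each coefficient vector solves the $s\times s$ system that makes $P^HA^j$ annihilate the new vector. By induction, all vectors with first index $j$ lie in $\mathcal N_j$.

At level $j=\ell,2\ell,\dots$, after $(s+1)j$ products, the algorithm holds
$$r_j=\Theta_j(A)\bar r_j\quad\text{and}\quad \Theta_j(A)\bar v_{j,i}. \tag{2.3}$$
Here $\Theta_0=1$ and $\Theta_j=\tau\,\Theta_{j-\ell}$, where $\tau$ minimizes $\|\tau(A)\Theta_{j-\ell}(A)\bar r_j\|$ subject to $\deg\tau\le\ell$ and $\tau(0)=1$.

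To verify (2.3), let $y\in\mathcal N_{j+k}$. Then $P^HA^k\Theta_j(A)y$ equals $P^HA^{j+k}y$ times the leading coefficient of $\Theta_j$. Thus the level iteration of [9] computes the same coefficients as (2.2).

By *breakdown* we mean a singular $s\times s$ system or $\deg\tau<\ell$. The two methods differ only in their start:

- IDR(s)stab(ℓ) uses $\bar v_{0,i}=Au_i$, where $u_1,\dots,u_s$ are the Arnoldi vectors of $r_0$.
- M(s)stab(ℓ) uses the auxiliary vectors (2.3) from level $J$ of the first solve. Thus $\Omega$ is the polynomial $\Theta_J$ of that solve.

**Lemma 1 (Generic Regularity).** *In each of the following cases, (2.2) reaches index $L$. Moreover, for $j\le L$, we have $\bar r_j\neq0$ and $P^HA^j[\bar v_{j,1},\dots,\bar v_{j,s}]$ is regular.*

1. *For the Arnoldi start and almost all $P$, if $\dim\mathcal K_{(s+1)(L+1)}(A;r_0)=(s+1)(L+1)$.*
2. *For a fixed start $V$ and almost all $r_0$, if $P^HV$ is regular and $\dim \mathcal K_d(A^H;P)=sd$ for $d=(s+1)L+1$.*

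*Both statements hold for real as well as complex data.*

**Proof:** Put $e_{(s+1)j}=P^HA^j\bar r_j$ and $e_{(s+1)j+i}=P^HA^j\bar v_{j,i}$. Each system in (2.2) expresses one of these vectors through $s$ others. The vector that defines $e_k$ is computed using only $e_0,\dots,e_{k-1}$.

Suppose these earlier vectors are in general position, meaning that any $s$ or fewer are independent. Then the systems are regular, and by Cramer's rule their solutions have no zero entry. So the leading coefficients of the polynomials acting on $r_0$ in (2.2) do not vanish.

In case 1, $e_k$ is therefore a nonzero multiple of the moment $P^HA^kr_0$, plus terms determined by earlier moments. In case 2 the same holds for $k>s$ with the moment $P^HA^{k-s}r_0$, while $e_0=P^Hr_0$ and $[e_1,\dots,e_s]=P^HV$.

By the dimension assumptions, the moments can be prescribed freely through $P$ or $r_0$, respectively. We can thus preserve general position in every step. The relevant determinants are nonzero rational functions, so they vanish only on a null set. q.e.d.

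### 2.3 Transfer Functions

For $y\in\mathbb C^N$ let
$$F_y(z)=P^H(zI-A)^{-1}y .$$
Then $F_{Ay}=zF_y-P^Hy$. Consequently,
$$y\in\mathcal N_d,\ \deg q\le d\quad\Longrightarrow\quad F_{q(A)y}=qF_y\ \text{ and }\ F_y=O(z^{-d-1})\text{ at }\infty. \tag{2.4}$$

**Definition 2 (Order).** A vector $y$ has *order $t$* if there are polynomials $\psi,\chi_1,\dots,\chi_s$ of degree at most $t$ with
$$y=\psi(A)r_0+w,\qquad w=\sum_i\chi_i(A)v_i,\qquad F_y=\psi F_{r_0}+\sum_i\chi_iF_{v_i}.$$
If also $\psi(0)=1$, we call $y$ a *residual of order $t$*.

**Lemma 2 (Order of Residuals).** *Every residual of an IDR-type method after $t$ products is a residual of order $t$. In M(s)stab(ℓ), $\bar r_j$ is a residual of order $s(j-1)$ for $j\ge1$.*

**Proof:** The vectors $r_0$ and $v_i$ have order $0$, and the conditions are linear. Let $y\perp\mathcal P$ have order $t$. By (2.4), $Ay$ has order $t+1$, with all polynomials multiplied by $z$. In particular, its polynomial $\psi$ vanishes at $0$. This proves the first claim.

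In (2.2) all products are applied to vectors in $\mathcal N_1=\mathcal P^\perp$. Induction gives order $s(j-1)$ with $\psi(0)=1$ for $\bar r_j$, and order $s(j-1)+i$ with $\psi(0)=0$ for $\bar v_{j,i}$. q.e.d.

Fix a unit vector $p\in\mathcal P$ and put $f_y(z)=p^H(zI-A)^{-1}y$. By (2.1) and (2.4), every vector of order $t$ satisfies
$$f_y=\psi f_{r_0}+\Omega H,\qquad H=\sum_i\chi_if_{\hat v_i}=O(z^{t-J-1}). \tag{2.5}$$
The function $H$ is rational, and its finite poles are eigenvalues of $A$. Both lower bounds come from this identity.

## 3. Growth of the Residual

**Intuition.** If the old relaxations are small, all of $\mathcal G_J$ is almost orthogonal to $\mathcal P$. The first solve is unharmed, because its residual also lies in $\mathcal G_J$. A new residual can be made orthogonal to $\mathcal P$ only by adding a huge combination of the $v_i$. We show that the following products cannot quickly remove it.

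### 3.1 The Lower Bound

Let $\varphi(z)=zf_{r_0}(z)=\sum_{k\ge0}p^HA^kr_0\,z^{-k}$. Choose $R$ and $\mu>0$ such that
$$R\ge4\|A\|,\qquad |\varphi(z)|\ge\mu\quad\text{for }R\le|z|\le\infty. \tag{3.1}$$
Whenever $p^Hr_0\ne0$, the geometric series shows that we may take
$$R\ge4\|A\|\,\|r_0\|/|p^Hr_0|,\qquad \mu=|p^Hr_0|/2. \tag{3.2}$$

**Theorem 1 (Growth).** *Assume (2.1) and (3.1), and let $\Omega(A)$ be regular. Let $t\le J$. Let $q$ be a polynomial of degree at most $J-t$ without zeros on $|z|=R$. Suppose that*
$$\frac{\|r_0\|}{\mu}\,\big\|q(A)\Omega(A)^{-1}\big\|\,\max_{|z|=R}\left|\frac{\Omega(z)}{q(z)}\right|\ \le\ \rho\ \le\ \frac1{16}.$$
*Then the following hold.*

(a) *Projected residuals. Every residual $r\perp\mathcal P$ of order $t$ satisfies $\|r\|\ge\|r_0\|/(3\rho)$.*

(b) *Stabilized residuals. Let $\ell\ge1$, and let $\tilde r\in\mathcal N_\ell$ be a residual of order $t-\ell$. For every polynomial $\tau$ with $\deg\tau\le\ell$ and $\tau(0)=1$,*
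$$\|\tau(A)\tilde r\|\ge2^{-\ell}\,\|r_0\|/(3\rho).$$

(c) *Arbitrary residuals. Every residual $r$ of order $t$ satisfies $\|r\|\ge(1-6\rho)\,|p^Hr_0|$.*

**Proof:** Let $r$ be a residual of order $t$, with $\psi,\chi_i,w$ as in Definition 2. The vector $\hat w=\sum_i\chi_i(A)\hat v_i=\Omega(A)^{-1}w$ lies in $\mathcal N_{J-t}$. Applying (2.4) twice gives
$$H=f_{\hat w}=f_u/q,\qquad u=q(A)\Omega(A)^{-1}w.$$
Multiply (2.5) by $z/\varphi$ to obtain
$$\frac{zf_r}{\varphi}-\psi=\frac{\Omega}{q}\cdot\frac{zf_u}{\varphi}. \tag{3.3}$$
On $|z|=R$ we have $|zf_u|\le\frac43\|u\|$. So the right-hand side has modulus at most $\frac43\rho\|w\|/\|r_0\|$ there.

The function $zf_r/\varphi$ is holomorphic for $R\le|z|\le\infty$. Its value at infinity is $\alpha=p^Hr/p^Hr_0$. Write $\psi(z)-\alpha=\sum_ka_kz^k$. Cauchy's estimate for the Laurent coefficients of nonnegative index in (3.3) yields
$$|a_k|R^k\le\tfrac43\rho\,\|w\|/\|r_0\| .$$
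Since $\|A\|\le R/4$,
$$\|(\psi(A)-\alpha I)r_0\|\le\tfrac{16}9\rho\|w\|\le\tfrac19\|w\|.$$
Hence $\|r-\alpha r_0\|\ge\frac89\|w\|$. With $X=\|r-\alpha r_0\|/\|r_0\|$ we conclude that
$$\sum_{k\ge0}|a_k|(R/2)^k\le3\rho X,\qquad\text{in particular}\quad|1-\alpha|\le3\rho X. \tag{3.4}$$

(a) Here $\alpha=0$, so $1\le3\rho\|r\|/\|r_0\|$.

(b) If $\tau$ has no root in $|z|\le R/2$, then $\|\tau(A)^{-1}\|\le2^\ell$. The claim follows from (a) for $\tilde r$.

Otherwise let $z_0$ be such a root. By (2.4), $r=\tau(A)\tilde r$ is a residual of order $t$ whose polynomial $\psi$ is divisible by $\tau$. Therefore $1=|\psi(z_0)-\psi(0)|\le3\rho X$. Also $|\alpha|\le1+3\rho X$. Thus
$$\frac{\|r\|}{\|r_0\|}\ge X-|\alpha|\ge(1-3\rho)X-1\ge\frac1{3\rho}-2\ge\frac1{6\rho}.$$

(c) We may assume $\|r\|\le\|r_0\|$. Then (3.4) gives $1-|\alpha|\le3\rho(1+|\alpha|)$, so $|\alpha|\ge1-6\rho$. Finally, $\|r\|\ge|p^Hr|=|\alpha|\,|p^Hr_0|$. q.e.d.

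Part (b) covers the residual $r_j$ of M(s)stab(ℓ): take $\tilde r=\Theta_{j-\ell}(A)\bar r_j$ and $t=(s+1)j$. Part (c) limits what smoothing can achieve. For example, if $r_0\in\mathcal P$ and $p=r_0/\|r_0\|$, no iterate in the whole search space has relative residual below $1-6\rho$.

**Corollary 1 (Small Relaxations).** *Let $\|A\|=1$ and $|\omega_k|\le\eta\le1/4$ for all $k$. Let (3.1) hold with $R\ge1/\eta$. For $t\le J$, the conclusions of Theorem 1 hold with*
$$\rho=(3\eta)^JR^t\,\|r_0\|/\mu,$$
*provided this number is at most $1/16$.*

**Proof:** Take $q=z^{J-t}$. Then $\|q(A)\Omega(A)^{-1}\|\le(4/3)^J$. On the circle, $|\Omega/q|\le(1+\eta R)^JR^{t-J}\le(2\eta)^JR^t$. q.e.d.

For fixed $r_0$ with $p^Hr_0\neq0$ and small $\eta$, (3.2) allows $R=1/\eta$. For $t<J$, the lower bounds (a) and (b) are then of order $\eta^{t-J}$.

### 3.2 Sharpness

**Lemma 3 (The Exponent Is Attained).** *Fix $A$, $P$, $r_0$ and $\hat V=[\hat v_1,\dots,\hat v_s]$ with columns in $\mathcal N_J$ and $P^HA^J\hat V$ regular. Let $\Omega=(1-\eta z)^J$ with $0<\eta\le1$, and let $V=\Omega(A)\hat V$. For each $t\le J$, some IDR-type method has after $t$ products a residual $r\perp\mathcal P$ with $\|r\|\le C\eta^{t-J}$. The constant $C$ does not depend on $\eta$.*

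**Proof:** The matrix $P^HV=(-\eta)^JP^HA^J\hat V$ is regular. Put $Z=I-V(P^HV)^{-1}P^H$, and let $\psi$ be the polynomial part of $z^{t-J}\Omega$. An IDR-type method obtains
$$y=\psi(ZA)Zr_0\in\mathcal P^\perp$$
with $t$ products. This vector has order $t$, with the polynomial $\psi$ and some $\chi=(\chi_1,\dots,\chi_s)^T$. So
$$\psi F_{r_0}+\Omega F_{\hat V}\chi=F_y=O(z^{-2}),$$
where $F_{\hat V}=[F_{\hat v_1},\dots,F_{\hat v_s}]$.

At infinity, $F_{\hat V}^{-1}=O(z^{J+1})$ and $\psi/\Omega=z^{t-J}+O(z^{-J-1})$. Hence $-\chi$ is the polynomial part of $z^{t-J}F_{\hat V}^{-1}F_{r_0}$, which does not depend on $\eta$. It follows that $\|y\|\le C$. The vector $r=y/\psi(0)$ is a residual, and $|\psi(0)|=\binom Jt\eta^{J-t}$. q.e.d.

The duration of $J$ products cannot be extended in general either. If $\operatorname{range}(V)=\mathcal G_J$ and $P^HV$ is regular, SRIDR(s) solves the system with $J$ products [9, Sec. 3.2].

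## 4. Delay of Convergence

A large transient might be acceptable if the method made up for it later. We now bound the residual after any number of products.

Let $E$ be a compact set with connected complement, bounded by finitely many smooth Jordan curves. Assume that the spectrum of $A$ lies in its interior and that $0\notin E$. For the complement of $E$ in the Riemann sphere, let $g$ be the Green function with pole at infinity, and let $\nu$ be the harmonic measure at $0$. Put
$$K=\max_{z\in\partial E}\|(zI-A)^{-1}\|,\qquad \Gamma=\exp\int_{\partial E}\log|\Omega|\,d\nu .$$
Thus $e^{-g(0)}$ is the optimal asymptotic convergence factor of polynomial methods on $E$ [3]. The number $\Gamma$ is the geometric mean of the old stabilization polynomial.

We measure the independence of $r_0$ from the recycled data by a number $\Lambda$ such that
$$\|r_0\|\max_E|\psi|\le\Lambda\,\|\psi(A)r_0+w\|\qquad\text{for }\deg\psi\le t,\ w\in\mathcal K_{t+1}(A;V). \tag{4.1}$$

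**Theorem 2 (Delay).** *Assume (2.1) and (4.1). Every residual $r$ of order $t$ satisfies*
$$\|r\|\ \ge\ \frac{|p^HA^{-1}r_0|}{K(2+\Lambda)}\,\min\Big\{1,\ \Gamma\,e^{-(t-J-1)g(0)}\Big\}.$$

**Proof:** By (2.5) and (4.1), on $\partial E$ we have
$$|\Omega H|=|f_r-\psi f_{r_0}|\le K(1+\Lambda)\|r\|.$$
Unless $H\equiv0$, the function $\log|H|-(t-J-1)g$ is subharmonic outside $E$. It is bounded above near infinity, so it extends subharmonically to that point. Its value at $0$ is at most the $\nu$-mean of its boundary values [12, Ch. 4]. In either case,
$$|H(0)|\le K(1+\Lambda)\|r\|\,\Gamma^{-1}e^{(t-J-1)g(0)}.$$
The maximum principle gives $|f_r(0)|\le K\|r\|$. Now evaluate (2.5) at $0$, where $\psi=\Omega=1$. This gives $|p^HA^{-1}r_0|\le|f_r(0)|+|H(0)|$, and the claim follows. q.e.d.

**Remark 2 (Meaning of the Bound).** Consider a polynomial $\psi$ of degree $t$ with $\psi(0)=1$ that is *required to contain the factor $\Omega$*. The same mean value inequality gives $\max_E|\psi|\ge\Gamma e^{-(t-J)g(0)}$. Theorem 2 imposes essentially this bound on every IDR-type method, whatever relaxations it chooses.

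By the Poisson–Jensen formula,
$$\Gamma e^{Jg(0)}=\exp\sum_{1/\omega_k\notin E}g(0;1/\omega_k),$$
where $g(\cdot\,;\theta)$ is the Green function with pole $\theta$. Each old root outside $E$ therefore raises the bound by a factor greater than one. Roots inside $E$ contribute nothing.

Condition (4.1) excludes finite termination within $t$ steps. For a normal matrix and a random right-hand side, it reduces to a condition on how well the eigenvalues sample $E$.

**Lemma 4 (Random Right-Hand Sides).** *Let $A$ be normal, and suppose that $\max_E|\psi|\le B\|\psi(A)\|_F/\sqrt N$ whenever $\deg\psi\le t$. Let $r_0$ be standard Gaussian and independent of $V$. Then (4.1) holds with $\Lambda=2B$, with probability at least $1-(32+4s)(t+1)^2B^2/N$.*

**Proof:** Choose a basis $\psi_0=1,\psi_1,\dots,\psi_t$ of the polynomials of degree at most $t$ that is orthonormal for the norm $\|\psi(A)\|_F/\sqrt N$. Then $\|\psi_a(A)\|\le B$.

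Let $Y$ have the columns $\psi_a(A)r_0/\sqrt N$, and let $Q$ be the orthogonal projector onto $\mathcal K_{t+1}(A;V)$. The variance of $r_0^HMr_0$ is at most $2\|M\|_F^2$. Therefore
$$\mathbb E\|Y^HY-I\|_F^2\le\frac{2(t+1)^2B^2}N,\qquad \mathbb E\|QY\|_F^2\le\frac{s(t+1)^2B^2}N.$$
By Markov's inequality, with the stated probability we have $\|Y^HY-I\|\le\frac14$ and $\|QY\|^2\le\frac14$. On this event $\|r_0\|^2\le\frac54N$, and
$$\|\psi(A)r_0+w\|^2\ge\|(I-Q)\psi(A)r_0\|^2\ge\tfrac12\|\psi(A)\|_F^2\ge\frac{N}{2B^2}\max_E|\psi|^2 .$$
This implies (4.1) with $\Lambda=2B$. q.e.d.

## 5. Examples with Minimal Residual Stabilization

So far the old relaxations were given. We now show that the minimal residual rule of IDR(s)stab(ℓ) can itself produce harmful ones.

### 5.1 Nearly Skew-Symmetric Matrices

**Theorem 3 (Exponential Growth for Odd ℓ).** *Let $A$ be real with*
$$\|A\|=1,\qquad \tfrac12\|A^{-1}+A^{-T}\|\le\eta\le\tfrac14 .$$
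*Let $\ell$ be odd. Suppose that IDR(s)stab(ℓ), with any real $P$ and $b^{(1)}$ and a real initial guess, reaches level $J$ without breakdown and with nonzero residual. Fetch $V$ there. Let the new residual $r_0$ be an independent real standard Gaussian vector, and let $R\ge1/\eta$.*

*With probability at least $1-4R^{-1/2}$, the conclusions of Theorem 1 hold with*
$$\rho=\sqrt N\,(3\eta)^{J/\ell}R^{t+1},$$
*simultaneously for all $t$ for which $\rho\le1/16$. The second solve may use any stabilization degree.*

**Proof:** Each minimal residual polynomial $\tau$ of the first solve is real and of odd degree. So $\tau=(1-\omega z)\sigma$ with $\omega$ and $\sigma$ real. Let $\tilde r$ be the vector to which $\tau(A)$ is applied, and put $y=A\sigma(A)\tilde r$. This vector is nonzero, because the residual is nonzero.

Minimality gives $\tau(A)\tilde r\perp y$, that is, $A^{-1}y-\omega y\perp y$. Hence
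$$|\omega|=|y^TA^{-1}y|/\|y\|^2\le\eta .$$
By Remark 1, we may keep only these $J/\ell$ relaxations.

Take $p$ real and $\mu=R^{-1/2}$. Each $p^TA^kr_0$ is a centered Gaussian with variance at most one, with equality for $k=0$. The Gaussian density bound and Markov's inequality give
$$\Pr\big(|p^Tr_0|<2\mu\big)\le1.6\mu,\qquad \Pr\Big(\sum_{k\ge1}|p^TA^kr_0|R^{-k}>\mu\Big)\le1.1\mu,\qquad \Pr\big(\|r_0\|^2>N/\mu\big)\le\mu .$$
Outside these three events, (3.1) holds and $\|r_0\|/\mu\le\sqrt N R$. Apply Corollary 1. q.e.d.

The class contains all orthogonal matrices whose eigenvalues have real parts in $(0,\eta]$. For $\ell=1$, $R=1/\eta$ and $t\le(1-\epsilon)J-1$, we have $\rho\le\sqrt N(3\eta^\epsilon)^J$. For small $\eta$ and $J\gg\log N$, the residual is thus exponentially large during almost all of the first $J$ products.

### 5.2 Positive Definite Matrices

Nearly skew-symmetric matrices are a known difficulty for stabilization of degree one [15]. The next example is well conditioned and symmetric positive definite, and it works for every $\ell$.

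Fix $s,\ell,L\in\mathbb N$ and $\kappa>1$. Put $m=\ell+1$, choose $n\ge4s^2(L+1)$, and let $N=mn$. Consider
$$A_\delta=\operatorname{diag}(\lambda_1I+\delta D_1,\dots,\lambda_mI+\delta D_m),$$
where $\lambda_i\in(1,\kappa)$ and the $D_i$ are real diagonal matrices of order $n$. For small $\delta>0$, this matrix is positive definite with condition number below $\kappa$.

The *data* are the $\lambda_i$, the $D_i$, and real $P$, $b^{(1)}$, $b^{(2)}$. Initial guesses are zero, and levels are positive multiples of $\ell$.

**Theorem 4 (Recycling Can Be Slower).** *For almost all data there are $c,C,\delta_0>0$ such that the following holds for $0<\delta<\delta_0$. None of the runs below breaks down up to level $L$.*

(a) *Without recycling, IDR(s)stab(ℓ) satisfies, for either right-hand side,*
$$\|r_j\|\le C\,\delta^{sj/m}\qquad\text{at all levels }j\le L\text{ divisible by }m.$$

(b) *Fetch $V$ at any level $J\le L$ of the run for $b^{(1)}$. Then M(s)stab(ℓ), applied to $b^{(2)}$, satisfies*
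$$\|r_j\|\ge c\,\delta^{(sj-J)/m+2}\qquad\text{at all levels }j\le L.$$

**Proof:** We exclude finitely many null sets of data along the way. Write $A=A_\delta$ and $\pi(z)=\prod_i(z-\lambda_i)$. Then $\|\pi(A)\|=O(\delta)$. A subscript $i$ on $P$ or $b$ denotes its $i$th block.

*Step 1: the roots of all stabilization polynomials stay away from the clusters.*

The scaling of the Arnoldi vectors does not affect (2.2), so we leave them unnormalized. Until a breakdown occurs, every computed vector is then a rational function of $\delta$ and the data.

Consider the permutations of the $N$ coordinates that map blocks to blocks. Applying one of them to the data permutes every computed vector in the same way. These permutations act transitively on the coordinates. So all entries of a computed vector have the same order in $\delta$, when the data are regarded as indeterminates. For almost all data, a computed vector that is not identically zero therefore has the form
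$$\delta^k\big(y+O(\delta)\big),\qquad k\in\mathbb Z,$$
where $y$ has no zero entry.

The minimal residual polynomial of such a vector converges as $\delta\to0$. Its limit $\tau$ is the unique minimizer of $\sum_i\theta_i\tau(\lambda_i)^2$ subject to $\deg\tau\le\ell$ and $\tau(0)=1$. Here $\theta_i>0$ is the squared norm of the $i$th block of $y$. The normal equations are
$$\sum_{i=1}^{\ell+1}\theta_i\tau(\lambda_i)\lambda_i^a=0,\qquad a=1,\dots,\ell.$$
They force $\theta_i\lambda_i\tau(\lambda_i)=\zeta/\pi'(\lambda_i)$ for a constant $\zeta$. We have $\zeta\ne0$, because $\tau$ cannot have $\ell+1$ roots.

So $\tau$ alternates in sign along the ordered centers. It has degree exactly $\ell$, and its roots lie strictly between the centers. (Measures on $\ell+1$ points play a similar role in Forsythe's study of restarted gradient methods [4].)

We apply this to the stabilization steps in succession. For the runs without recycling we use Lemma 1(1), which also shows that $P^TV$ is regular. For M(s)stab(ℓ) we then use Lemma 1(2). Its dimension condition holds generically, as the choice $P=[y,A^dy,\dots,A^{(s-1)d}y]$ with a cyclic vector $y$ shows.

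We conclude that no run breaks down for small $\delta$. Moreover, $\Omega$ and all $\Theta_j$ converge to polynomials that do not vanish at any $\lambda_i$. By (2.3), it suffices to prove (a) and (b) for $\bar r_j$.

*Step 2: the upper bound.*

Let $j=mk$, and let $b$ be either right-hand side. By (2.2),
$$\bar r_j\in\big(b+A\mathcal K_{sj}(A;b)\big)\cap\mathcal K_j(A;P)^\perp .$$
Let $L_1,\dots,L_m$ be the Lagrange polynomials of the centers. The polynomials $L_i\cdot(\pi/\delta)^a$ with $0\le a<k$ form a basis of the polynomials of degree below $mk$. As $\delta\to0$, the matrix $L_i(A)(\pi(A)/\delta)^a$ tends to $(\pi'(\lambda_i)D_i)^a$ on block $i$ and to zero elsewhere.

In this way we get convergent bases of $\mathcal K_j(A;P)$ and of $A\mathcal K_{sj}(A;b)$. Their limits span
$$\bigoplus_i\mathcal K_k(D_i;P_i)\qquad\text{and}\qquad\bigoplus_i\mathcal K_{sk}(D_i;b_i).$$
For generic $D_i,b_i$ and $P_i=[b_i,D_i^kb_i,\dots,D_i^{(s-1)k}b_i]$, these spaces coincide and have dimension $sj$. So the matrix of inner products between the two limit bases is regular for almost all data.

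Hence the projector onto $\mathcal K_j(A;P)^\perp$ along $A\mathcal K_{sj}(A;b)$ stays bounded as $\delta\to0$. It maps the vector $(\pi(A)/\pi(0))^{sk}b=O(\delta^{sk})$ to $\bar r_j$. This proves (a).

*Step 3: the lower bound in the early cycles.*

Now let $r_0=b^{(2)}$, and let $p$ be the normalized first column of $P$. Generically $p^Tr_0\neq0$ and $p^TA_0^{-1}r_0\ne0$. By Lemma 2, $\bar r_j\perp\mathcal P$ is a residual of order $t=s(j-1)$.

Suppose that $k=\lfloor(J-t)/m\rfloor\ge1$. Use Theorem 1 with $q=\pi^k$, and with $R$ and $\mu$ from (3.2), chosen independently of $\delta$. Step 1 shows that we may take $\rho=O(\delta^k)$. Hence $\|\bar r_j\|\ge c\,\delta^{-k}$, which implies (b).

*Step 4: the lower bound in the remaining cycles.*

Let $t>J-m$. We use Theorem 2 with $E=\{z:|\pi(z)|\le C_0\delta\}$, where $C_0$ is a large constant. For small $\delta$, this set has $m$ components. In the variable $x=(z-\lambda_i)/\delta$, the $i$th component tends to the disc of radius $C_0/|\pi'(\lambda_i)|$. Thus
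$$K\le1/\delta,\qquad e^{-g(0)}=\big(C_0\delta/|\pi(0)|\big)^{1/m},\qquad\Gamma\ge c,$$
where the last inequality comes from Step 1.

It remains to bound $\Lambda$. Each recycled vector is a polynomial in $A$, of degree at most $(s+1)L+s$, applied to $b^{(1)}$. So the $i$th block of $\psi(A)r_0+w$ in (4.1) has the form
$$\psi(\lambda_iI+\delta D_i)\,b_i^{(2)}+h_i(D_i)\,b_i^{(1)},\qquad\deg\psi\le sL,\quad\deg h_i\le(2s+1)L+s.$$
The vectors $D_i^ab_i^{(2)}$ and $D_i^ab_i^{(1)}$ that occur here do not depend on $\delta$, and there are at most $n$ of them. They are generically independent, as the choice $b_i^{(1)}=D_i^{sL+1}b_i^{(2)}$ shows.

Therefore the coefficients of $x\mapsto\psi(\lambda_i+\delta x)$ are $O(\|\psi(A)r_0+w\|)$, uniformly in $\delta$. This gives $\Lambda=O(1)$. Theorem 2 now yields
$$\|\bar r_j\|\ge c\,\delta\,\min\{1,\delta^{(t-J-1)/m}\}\ge c\,\delta^{(t-J)/m+2},$$
where we used $t-J>-m$. Since $t<sj$, this proves (b). q.e.d.

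### Consequences for the Fetching Point

In Theorem 4, every level with $sj<J-2m$ has a residual that tends to infinity as $\delta\to0$.

To compare costs, let $j_*$ be a multiple of $\ell m$, and let $L=2j_*$. Use the tolerance $\delta^{sj_*/m-1/2}$ for both systems, and take $\delta$ small.

- Without recycling, each system needs at most $j_*$ cycles. Including the Arnoldi start, these are $(s+1)j_*+s$ products.
- With data from level $J\le j_*$, M(s)stab(ℓ) needs at least $j_*+(J-3m)/s$ cycles of $s+1$ products each.

For the late fetching point $J=j_*-\ell$, the ratio of the numbers of products is at least
$$1+\frac1s-O\Big(\frac1{j_*}\Big)$$
for fixed $s$ and $\ell$. For $s=1$, recycling asymptotically at least doubles the work. The lower bound on the cost increases with $J$, whereas the dimension count in [9] never penalizes a later fetching point.

## 6. Conclusion

The old stabilization polynomial is carried by the recycled vectors themselves. When its roots are well separated from the spectrum, it forces large residuals under the hypotheses of Theorem 1, and a lasting delay under those of Theorem 2. New relaxations cannot prevent either effect. To avoid them, a method must change the polynomials of the first solve, recycle other data, or multiply vectors that are not orthogonal to the cut-space.

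These results do not contradict the termination theory or the speed-ups reported in [9]. The delay bound applies before finite termination sets in, and it shows no loss if all old roots lie in $E$. Theorem 4 is asymptotic in the cluster width, with constants that depend on the data. We have not shown that $1+1/s$ is the largest possible slowdown.
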